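# Policy Evaluation and Learning under Joint Additivity in Space and Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive inverse probability weights are sums over units, but for multi-period policies they are multiplied over time. We ask whether this product can be avoided when the outcome is additive in time as well. Consider $n$ units, a horizon of $M$ periods, and outcomes with treatment interactions of a fixed order $\beta$ across units and periods. Suppose that the propensity score is known and uses only exogenous covariates and the last $\ell\ge1$ periods of treatment. We prove that the minimax variance $\sigma^2$ satisfies
$$\log\sigma^2\asymp\log M+\min\Big\{n\ell,\ M\log\big(1+\sqrt{n/M}\big)\Big\},$$
uniformly in $n$, $M$ and $\ell$. When $M=o(n)$, we obtain $\log\sigma^2\sim\beta M\log(n/M)$, so one lag in the assignment rule can force nearly the full cost of the product weights. When $n=o(M)$, the cost is subexponential in $M$ at every fixed order, and we find its exact leading constant for $\beta=1$ and unlimited memory. The upper bounds rest on an anti-concentration inequality for low-degree polynomials of sequentially biased coins. We also give regret bounds and a sharp rate for permanent policies under fading carryover.

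## 1 Introduction

Low-order interaction models make policy evaluation feasible under interference. If the outcome is a polynomial of degree $\beta$ in $n$ independently assigned treatments, there are unbiased weights with variance of order $n^\beta$ (Swaminathan et al., 2017; Cortez-Rodriguez et al., 2023; Zhang and Imai, 2023).

Zhou, Imai, Lyall and Papadogeorgou (2026) bring this idea to a single spatio-temporal series. They evaluate an $M$-period policy by multiplying $M$ such weights, which gives a second moment of order $n^{\beta M}$ for fixed $M$. They leave stabilization over time as an open direction.

There is a natural candidate for that stabilization. Many outcome models, including the one in their simulations, have low order *jointly* in all $nM$ treatments of the window. One might then hope to replace $n^{\beta M}$ by $(nM)^\beta$. This works when treatments are independent over time. In practice, however, assignment usually depends on earlier assignments.

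In this paper, we determine the cost of that dependence. We first reduce the minimax problem to a comparison between two norms of a polynomial (Sections 2 and 3.2). We then find the order of the log-variance for all numbers of units, horizons and memory lengths, together with leading constants at the two extremes (Section 3.3).

At short horizons, joint additivity saves little in the worst case, even without confounding. Once the horizon exceeds the number of units, it reduces an exponential cost to at most $\exp(O(\sqrt{nM}))$. We apply these results to permanent policies (Section 3.4) and to policy learning (Section 4).

**Related Literature.** The closest work is Zhou et al. (2026), whose framework and estimand we adopt. Our estimator is a known one. It is the pseudoinverse estimator of Swaminathan et al. (2017), or the Riesz estimator of Harshaw et al. (2022), applied to a whole window. Our contribution is to determine its worst-case variance under sequential assignment and to prove matching lower bounds.

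Bojinov and Shephard (2019) develop design-based inference for time series experiments. Liang and Recht (2025) and Lin and Ding (2025) study linear carryover and lagged regressions, with treatments that are independent over time.

Without structural assumptions, off-policy evaluation generally costs exponentially in the horizon (Kallus and Uehara, 2020). Mixing yields polynomial rates slower than the parametric rate (Hu and Wager, 2023). Jajoo (2026) proves exponential hardness under history-dependent logging in partially observed systems. These works do not restrict the order of interaction.

Our treatment sequences are sources in the sense of Santha and Vazirani (1986). Polynomial anti-concentration is well developed for independent variables (e.g., O'Donnell, 2014; Meka et al., 2016), but we know of no published counterpart of our bounds for these sources.

Our lower bounds borrow two devices: the error feedback of Schalkwijk and Kailath (1966) and the biased coin of Efron (1971). We analyze the latter through the recursion of Lindley (1952).

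## 2 The Problem Formulation

### 2.1 Data Structure

We observe $n$ units in periods $t=1,\dots,T$. Treatments are coded as $W_{ti}\in\{-1,1\}$. Potential outcomes are fixed functions of the treatment path up to the current period, and $\overline Y_t$ denotes their average over units. Covariates that treatment cannot affect are called *exogenous*. They are fixed and observed.

The *window* ending at $t$ consists of periods $\max(1,t-M+1),\dots,t$. We write $W_{[t]}$ for its treatments and $H_{t-M}$ for the history before it. Let $\overline Y_t(w)$ be the average outcome when the window receives $w$ and earlier treatments keep their observed values. Put $N=nM$.

### 2.2 Policies and their Value

A policy $\boldsymbol\pi$ specifies a treatment plan $a_t$ for each window, as a function of $H_{t-M}$ and the exogenous covariates. Linear threshold rules in exogenous covariates are an example. Its value is
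$$V^{\boldsymbol\pi}=\frac1T\sum_{t=1}^T\overline Y_t(a_t).$$
Apart from the inclusion of the first $M-1$ periods, this is the estimand of Zhou et al. (2026).

## 3 Policy Evaluation

### 3.1 Assumptions

Fix $\theta\in(0,1)$ and an integer $\beta\ge1$. Unless stated otherwise, the positive constants $c,C$ depend only on $\theta$ and $\beta$.

**Assumption 1 (Assignment with memory $\ell$).** Given the past, $W_{t1},\dots,W_{tn}$ are independent with means in $[-\theta,\theta]$. These means are known functions of $t$, the exogenous covariates, and the treatments in the previous $\ell$ periods, where $1\le\ell\le\infty$.

Thus every propensity score is at least $\eta=(1-\theta)/2$.

**Assumption 2 (Joint additive outcome model).** For every $t$ and every history $H_{t-M}$, the function $w\mapsto\overline Y_t(w)$ is a multilinear polynomial of degree at most $\beta$ with values in $[-1,1]$.

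The coefficients may vary freely with time and with the history before the window. For our policies, Assumption 2 implies the sequential additive model of Zhou et al. with order $\beta$ at each lag.

Assumption 1 is more restrictive than their assignment model, which also allows dependence on recent outcomes. Our lower bounds therefore apply to their setting, while our upper bounds use the restriction.

Define the minimax risk and the minimax variance by
$$\mathcal R_T=\sup_{\text{rule},\ \boldsymbol\pi}\ \inf_{\hat V}\ \sup_{\text{outcomes}}\mathbb E(\hat V-V^{\boldsymbol\pi})^2,\qquad \sigma^2=\limsup_{T\to\infty}T\mathcal R_T.$$
The assignment rule and the outcomes range over Assumptions 1 and 2. The estimator may use the rule and all observed data.

### 3.2 Estimator of the policy value

Let $\phi(w)$ list the monomials of degree at most $\beta$ in the treatments of a window. Define
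$$\rho_t=\phi(a_t)^\top\,\mathbb E\big[\phi(W_{[t]})\phi(W_{[t]})^\top\mid H_{t-M}\big]^{-1}\phi(W_{[t]}),\qquad \hat V^{\boldsymbol\pi}=\frac1T\sum_{t=1}^T\rho_t\overline Y_t.$$
The matrix is known under Assumption 1. It is invertible because every treatment path has positive probability.

Write $\|p\|$ for the maximum of $|p|$ on the cube. The central quantity is
$$K_\ell(n,M)=\max_{P,\,p}\frac{\|p\|^2}{\mathbb E_P\,p(W)^2}.$$
Here $P$ ranges over the laws on $\{-1,1\}^{n\times M}$ allowed by Assumption 1, and $p$ over nonzero multilinear polynomials of degree at most $\beta$. The maximum exists by compactness and is nondecreasing in $M$ and $\ell$.

**Theorem 1 (Reduction to a norm comparison).** *Under Assumptions 1 and 2, the following hold.*

*(a) For every $T$, $\ \mathbb E(\hat V^{\boldsymbol\pi}-V^{\boldsymbol\pi})^2\le MK_\ell(n,M)/T$.*

*(b) For $1\le b\le M$,*
$$\sigma\ge\frac{M-b+1}{\sqrt M}\Big(\frac{\sqrt{K_\ell(n,b)}}{18}-\frac12\Big).$$

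*(c) If $8M\le T\le MK_\ell(n,\lceil M/2\rceil)/40$, then $\sqrt{\mathcal R_T}\ge1/25$.*

The proof is in Appendix A. By part (c), $K_\ell$ also governs the length of the series needed for a fixed accuracy.

### 3.3 The minimax variance

**Theorem 2 (Dependence on units, horizon and memory).** *Let*
$$D=\log M+\min\Big\{n\ell,\ M\log\big(1+\sqrt{n/M}\big)\Big\}.$$
*For all $n,M,\ell$ with $nM\ge C$, both $\log K_\ell(n,M)$ and $\log\sigma^2$ lie between $cD$ and $CD$.*

The theorem describes three regimes.

| Horizon | Order of $\log\sigma^2$ |
|---|---|
| $M\le n$ | $M\log(en/M)$ |
| $n\le M\le n\ell^2$ | $\sqrt{nM}$ |
| $M\ge n\ell^2$ | $n\ell+\log M$ |

The difficulty is that an assignment rule can use later treatments to offset the effects of earlier ones. A large policy effect then leaves almost no trace in the observed outcomes.

Interactions might seem to make such concealment much easier, because they let the effect of a treatment depend on earlier treatments. Theorem 2 shows that any fixed order changes the log-variance by only a constant factor.

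To state leading constants, put
$$\psi(\lambda)=\log(\cosh\lambda-\theta\sinh\lambda),\qquad \lambda^*=\log\frac{1+\theta}{1-\theta},\qquad I=-\int_0^{\lambda^*}\frac{\psi(\lambda)}{\lambda}\,d\lambda.$$
On $(0,\infty)$, the function $\psi$ is negative exactly on $(0,\lambda^*)$. It vanishes linearly at zero, so $0<I<\infty$.

**Theorem 3 (Leading constants).**

*(a) If $M/n\to0$, then for every $\beta$ and every $\ell\ge1$,*
$$\log\sigma^2=(1+o(1))\,\beta M\log(n/M).$$

*(b) If $n/M\to0$, $\beta=1$ and $\ell=\infty$, then*
$$\log\sigma^2=(2+o(1))\sqrt{I\,nM}.$$

The proofs of Theorems 2 and 3 are in Appendices B and C.

Part (a) shows that the product weights of Zhou et al. are optimal to first order on the logarithmic scale whenever $M=n^{o(1)}$. This holds even under joint additivity and with one lag in the propensity score. One lag suffices because the treatments of some units can store the information needed to offset the treatments of the others.

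### 3.4 Extension to permanent policies

Suppose now that each $\overline Y_t$ is bounded by one and has degree at most $\beta$ in the entire treatment path. Suppose also that carryover fades: for a known $t_0>0$, two paths that agree in the last $m$ periods give outcomes within $2e^{-m/t_0}$. Let $\mathcal R_T^{\rm perm}$ be the minimax risk for the time-averaged outcome under treating every unit in every period.

**Theorem 4 (Minimax rate under fading carryover).** *Fix $n,t_0,\theta,\beta$ and let $\ell=\infty$. As $T\to\infty$, we have $\mathcal R_T^{\rm perm}=T^{-1}\exp(\Theta(\sqrt{\log T}))$. For $\beta=1$,*
$$\mathcal R_T^{\rm perm}=T^{-1}\exp\Big\{(1+o(1))\sqrt{2I\,n\,t_0\log T}\Big\}.$$

The loss relative to the parametric rate exceeds every power of $\log T$, but it is smaller than every power of $T$. In the mixing model of Hu and Wager (2023), which leaves interactions unrestricted, a power of $T$ is lost.

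## 4 Policy Learning

Let $\Pi$ be a finite policy class, and let $\hat{\boldsymbol\pi}$ maximize $\hat V^{\boldsymbol\pi}$ over $\Pi$. Its regret is $\max_{\boldsymbol\pi\in\Pi}V^{\boldsymbol\pi}-V^{\hat{\boldsymbol\pi}}$. For rules based only on exogenous covariates, $|\Pi|$ can be replaced by the number of distinct sequences of plans.

**Theorem 5 (Regret bounds).** *Under Assumptions 1 and 2, with $K=K_\ell(n,M)$, the expected regret is at most*
$$4\sqrt{MK\log(2|\Pi|)/T}.$$
*If $K\ge4$, there are an assignment rule and a class of two policies for which every learner has worst-case expected regret at least $c\sqrt{K/(MT)}$ for all large $T$.*

Choosing between two policies is thus subject to the same three regimes as evaluation. Theorems 4 and 5 are proved in Appendix D.

## 5 Conclusion

We have determined how much joint additivity can stabilize policy evaluation over time. When units far outnumber periods, the product structure is nearly unavoidable in the worst case. When periods outnumber units, the cost is at most exponential in $\sqrt{nM}$. For fixed $n$ and finite memory, it is polynomial in $M$.

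Three questions remain. First, we have not found the long-horizon constant for $\beta\ge2$, or the sharp dependence on a growing $\beta$. Second, our upper bounds do not cover estimated propensity scores, or assignment rules and policies that react to outcomes inside the window. Third, our lower bounds use specially designed rules, and particular parametric rules may be far less costly.

## References

Bojinov, I. and N. Shephard (2019). Time series experiments and causal estimands: exact randomization tests and trading. *J. Amer. Statist. Assoc.* 114.

Cortez-Rodriguez, M., M. Eichhorn, and C. L. Yu (2023). Exploiting neighborhood interference with low-order interactions under unit randomized design. *J. Causal Inference* 11.

Efron, B. (1971). Forcing a sequential experiment to be balanced. *Biometrika* 58.

Harshaw, C., F. Sävje, and Y. Wang (2022). A design-based Riesz representation framework for randomized experiments. arXiv:2210.08698.

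Hu, Y. and S. Wager (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Ann. Statist.* 51.

Jajoo, P. (2026). Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135.

Kallus, N. and M. Uehara (2020). Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *J. Mach. Learn. Res.* 21.

Liang, T. and B. Recht (2025). Randomization inference when N equals one. *Biometrika*. arXiv:2310.16989.

Lin, Z. and P. Ding (2025). Unifying regression-based and design-based causal inference in time-series experiments. arXiv:2510.22864.

Lindley, D. V. (1952). The theory of queues with a single server. *Proc. Cambridge Philos. Soc.* 48.

Meka, R., O. Nguyen, and V. Vu (2016). Anti-concentration for polynomials of independent random variables. *Theory of Computing* 12.

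O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Santha, M. and U. Vazirani (1986). Generating quasi-random sequences from semi-random sources. *J. Comput. System Sci.* 33.

Schalkwijk, J. and T. Kailath (1966). A coding scheme for additive noise channels with feedback I. *IEEE Trans. Inform. Theory* 12.

Swaminathan, A., et al. (2017). Off-policy evaluation for slate recommendation. *NeurIPS*.

Zhang, Y. and K. Imai (2023). Individualized policy evaluation and learning under clustered network interference. arXiv:2311.02467.

Zhou, L., K. Imai, J. Lyall, and G. Papadogeorgou (2026). Dynamic policy evaluation and learning with spatio-temporal data. arXiv:2609.15718.

---

# Supplementary Appendix

## A Proof of Theorem 1

**Upper bound.** Write $K=K_\ell(n,M)$ and condition on $H_{t-M}$. The weight $\rho_t$ is a polynomial of degree at most $\beta$, and $\mathbb E[\rho_tf]=f(a_t)$ for every such polynomial $f$. Taking $f=\rho_t$ gives $\mathbb E\rho_t^2\le\|\rho_t\|\le\sqrt{K\,\mathbb E\rho_t^2}$. Hence $\mathbb E\rho_t^2\le K$ and $\|\rho_t\|\le K$.

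The errors $Z_t=\rho_t\overline Y_t-\overline Y_t(a_t)$ therefore satisfy
$$\mathbb E[Z_t\mid H_{t-M}]=0,\qquad \mathbb E[Z_t^2\mid H_{t-M}]\le K,\qquad |Z_t|\le2K.\tag{A.1}$$
They are martingale differences along each residue class of $t$ modulo $M$. Cauchy–Schwarz over the $M$ classes proves (a).

**Lower bounds.** Let $(P,p)$ attain $K_b=K_\ell(n,b)$. After changing signs and rescaling, assume $p(\mathbf 1)=\|p\|=1$. The target policy treats everyone.

Divide time into $L=\lfloor T/M\rfloor$ cycles of length $M$. In cycle $k$, draw the treatments $W^{(k)}$ of the first $b$ periods from $P$, independently across cycles. Use fair coins elsewhere.

In the last $s=M-b+1$ periods of cycle $k$, give every unit the potential outcome
$$\zeta_k\pm\varepsilon\,p(w^{(k)}),\qquad \varepsilon=\min\Big\{\frac12,\ \frac1{4\pi}\sqrt{K_b/L}\Big\},$$
and set all other outcomes to zero. The sign is uniform and common to all cycles. The $\zeta_k$ are drawn in advance, independently, with density $f(z)=2\cos^2(\pi z)$ on $[-\frac12,\frac12]$. This is a prior on outcomes that satisfy Assumption 2.

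Since $\int((\sqrt f)')^2=\pi^2$, the squared Hellinger distance between the two signs is at most $4\pi^2\varepsilon^2/K_b$ per cycle. The total variation distance between the two data laws is therefore at most $1/2$.

Each informative window contains all of $w^{(k)}$, so
$$V^{\boldsymbol\pi}=\pm\Delta+\frac sT\sum_k\zeta_k,\qquad \Delta=\frac{\varepsilon sL}{T}.$$
Every estimator of $\pm\Delta$ has Bayes risk at least $\Delta^2/2$. The second term has $L^2$ norm at most $s\sqrt L/(2T)$. The triangle inequality gives
$$\sqrt{\mathcal R_T}\ge\frac{sL}{T}\Big(\frac{\varepsilon}{\sqrt2}-\frac1{2\sqrt L}\Big).\tag{A.2}$$
Letting $T\to\infty$ proves (b), since $4\sqrt2\pi<18$. For (c), take $b=\lceil M/2\rceil$. Then $\varepsilon=1/2$, $L\ge8$ and $sL/T\ge1/4$. ∎

## B Proof of Theorem 2

Order the $N$ treatments by period, and arbitrarily within a period. Each then has conditional mean in $[-\theta,\theta]$ given its predecessors.

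### B.1 From single blocks to the whole window

For a polynomial $F$, let $F_j$ denote its homogeneous part of degree $j$. The next lemma turns anti-concentration within blocks into anti-concentration on the whole window. It pays the probability cost of a block at most $\beta$ times, however many blocks there are.

**Lemma A.1.** *Split the treatments into $B$ consecutive blocks. Let $C_0\ge5$ and $\tau,\gamma\in(0,1]$. Suppose that, for every block and every value of the earlier blocks,*
$$P\big(|F|\ge\tau^j\|F_j\|\ \big|\ \text{earlier blocks}\big)\ge\gamma\tag{A.3}$$
*whenever $F$ is a multilinear polynomial of degree at most $\beta$ in that block, $j\ge1$, and $\|F_r\|\le(2/C_0)\|F_j\|$ for all $r>j$. Put $\Lambda=4C_0/\tau$. Then every multilinear $p$ of degree at most $\beta$ satisfies*
$$P\Big(|p(W)|\ge\frac{\|p\|}{2(B+1)^\beta\Lambda^{\beta B}}\Big)\ge\gamma^\beta.$$

**Proof.** Reveal the blocks in order. When $b$ blocks remain, number them $1,\dots,b$, and let $f$ be $p$ with the revealed values substituted.

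For $\alpha\in\mathbb N^b$, let $f_\alpha$ collect the monomials with exactly $\alpha_l$ variables in block $l$ for each $l$. Call $|\alpha|=\sum_l\alpha_l$ the degree of $\alpha$, and define its *score* as
$$\|f_\alpha\|\prod_{l=1}^b(C_0\Lambda^{l-1})^{\alpha_l}.$$
When no blocks remain, the only score is $|p(W)|$. We prove the following claim by induction on $d$.

*Claim.* If the maximal score $\Phi>0$ is attained at an index $\alpha^*$ of degree $d$, then $|p(W)|\ge\Lambda^{-db}\Phi/2$ with conditional probability at least $\gamma^d$.

The claim implies the lemma. Initially there are at most $(B+1)^\beta$ indices of degree at most $\beta$, so $\Phi\ge\|p\|/(B+1)^\beta$.

*Step 1: Scores of degree at least $d$ are stable.* Let $s_t$ be $\Lambda^{dt}$ times the score after $t$ further blocks have been revealed. If the next block takes the value $v$, the new component with index $\alpha$ is $\sum_{j\ge0}f_{(j,\alpha)}(v,\cdot)$. Hence, for every $v$,
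$$\big|\Lambda^{|\alpha|-d}s_{t+1}(\alpha)-s_t(0,\alpha)\big|\le\sum_{j\ge1}C_0^{-j}s_t(j,\alpha).\tag{A.4}$$

Let $h_t$ be the maximum of $s_t$ over degrees above $d$, or zero if there are no such indices. By (A.4), $h_{t+1}\le\frac5{4\Lambda}h_t$, so $h_t\le2^{-t}\Phi$.

For $|\alpha|=d$, (A.4) gives $|s_{t+1}(\alpha)-s_t(0,\alpha)|\le h_t/4$. These errors sum to at most $\Phi/2$. Thus, along every treatment path:

1. Every index of degree at least $d$ has $s_t\le3\Phi/2$.
2. As long as only blocks not used by $\alpha^*$ have been revealed, the shifted index $\alpha^*$ has $s_t\ge\Phi/2$.

If $d=0$, the second statement proves the claim.

*Step 2: One favorable block lowers the degree.* Let $d\ge1$. Wait until the shifted $\alpha^*$ has the form $(j,\alpha)$ with $j\ge1$, say after $t$ blocks.

Choose values $z$ of the later blocks at which $\|f_{(j,\alpha)}\|$ is attained, and put $F(v)=\sum_rf_{(r,\alpha)}(v,z)$. Then $\|F_j\|=\|f_{(j,\alpha)}\|$. For $r>j$ we have $s_t(r,\alpha)\le\Phi\le2s_t(j,\alpha)$, so $\|F_r\|\le(2/C_0)\|F_j\|$.

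By (A.3), with conditional probability at least $\gamma$, the new component with index $\alpha$ has norm at least $\tau^j\|f_{(j,\alpha)}\|$. Since $|\alpha|=d-j$, on that event
$$s_{t+1}(\alpha)\ge(\Lambda\tau/C_0)^j\,s_t(j,\alpha)\ge2\Phi.$$
By the first statement in Step 1, every maximizing index now has degree below $d$. The new maximal score is at least $\Lambda^{-d(t+1)}\Phi$. The induction hypothesis, applied to the remaining $b-t-1$ blocks, proves the claim. ∎

### B.2 Upper bounds

**Lemma A.2.** *Let $\kappa=(1+\theta)/(1-\theta)$.*

*(a) $K_\infty(n,M)\le e^{C\sqrt N}$.*

*(b) $K_\infty(n,M)\le(Cn/M)^{\beta M}$ if $M\le n$.*

*(c) $K_\ell(n,M)\le(2N+2)^{2\beta}\kappa^{\beta(1+n\ell)}$.*

**Proof.** Choose $A=A(\beta)\ge1$ so that every coefficient of a univariate polynomial of degree at most $\beta$ is bounded by $A$ times its maximum modulus on $[-1,1]$. Recall that a multilinear $F$ is bounded by $\|F\|$ on the solid cube. Under the hypothesis of Lemma A.1,
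$$\|p\|^2\le4(B+1)^{2\beta}\Lambda^{2\beta B}\gamma^{-\beta}\,\mathbb Ep^2.\tag{A.5}$$

(a) Let $k=\lceil\sqrt N\rceil$, and use at most $k$ blocks of at most $k$ treatments each. The coefficient bound for $\lambda\mapsto F(\lambda v)$ gives $\|F_j\|\le A\|F\|$. A maximizer of $|F|$ has conditional probability at least $\eta^k$. So (A.3) holds with $C_0=5$, $\tau=1/A$ and $\gamma=\eta^k$, and (A.5) gives the result.

(b) Use the periods as blocks, with $C_0=5+4\beta A(1-\theta)^{-\beta}$. Take $F,j$ as in (A.3), and let $\mu$ be the conditional mean vector of the block. Choose a vertex $v$ with $|F_j(v)|=\|F_j\|$, and set
$$g(\lambda)=F(\mu+\lambda(1-\theta)v).$$
For $|\lambda|\le1$, the argument lies in the solid cube.

Consider the coefficient of $\lambda^j$ in $g$. The part $F_j$ contributes $(1-\theta)^jF_j(v)$. Lower parts contribute nothing, and each higher part contributes at most $2A\|F_j\|/C_0$ in modulus. The coefficient therefore has modulus at least $(1-\theta)^\beta\|F_j\|/2$.

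Put $s=\frac12\sqrt{M/n}$ and $\tau=s(1-\theta)^\beta/(4A)$. The coefficient bound on $[-s,s]$ yields some $|\lambda|\le s$ with $|g(\lambda)|\ge2\tau^j\|F_j\|$.

Let $Q$ be the product law with mean $\mu+\lambda(1-\theta)v$, so that $\mathbb E_QF=g(\lambda)$. Under $Q$, each coordinate takes each value with probability at least $\eta/2$. For such product laws, hypercontractivity gives $\mathbb E_QF^4\le C(\mathbb E_QF^2)^2$ (O'Donnell, 2014, Theorem 10.21). By the Paley–Zygmund inequality, the event $E=\{|F|\ge|g(\lambda)|/2\}$ has $Q(E)\ge c$.

Under the conditional law $P$ of the block,
$$\mathbb E_P\Big(\frac{dQ}{dP}\Big)^2=\prod_i\Big(1+\frac{\lambda^2(1-\theta)^2}{1-\mu_i^2}\Big)\le e^{ns^2}\le e^M.$$
Cauchy–Schwarz gives $P(E)\ge c^2e^{-M}$. Now apply (A.5) with $B=M$, $\Lambda=C\sqrt{n/M}$ and $\gamma=c^2e^{-M}$.

(c) Write $w^S$ for $w$ with the coordinates in $S$ flipped. One flip changes at most $1+n\ell$ factors of the path probability, each by a ratio of at most $\kappa$. Hence $\mathbb Ep(W^S)^2\le\kappa^{|S|(1+n\ell)}\mathbb Ep^2$.

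Finite differences of $p$ of order above $\beta$ vanish. Newton's expansion at any vertex $w$ therefore gives
$$\|p\|\le\sum_{|S|\le\beta}\ \sum_{S'\subseteq S}|p(w^{S'})|.$$
There are at most $(2N+2)^\beta$ terms. Put $w=W$ and take $L^2$ norms. ∎

### B.3 A lower bound with one lag

**Lemma A.3.** *For $M\le n$,*
$$K_1(n,M)\ge\Big(\frac{c\,n}{M\log(en/M)}\Big)^{\beta M}.$$

**Proof.** Since $K_1\ge1$, we may decrease $c$ and assume that $n/M$ exceeds a large constant. Put
$$n'=\lfloor n/5\rfloor\ge n/10,\qquad R=\Big\lfloor\theta\sqrt{\frac{n}{20\beta M\log(en/M)}}\Big\rfloor\ge2.$$

Designate $n'$ units as *active*, and let $U_m$ be their average treatment in period $m$. Let $h$ be the smallest power of two exceeding $2n'$, so $h\le4n'$. Designate $h$ other units as a *register*. Assign a distinct row of an $h\times h$ Hadamard matrix to each point of the grid $\mathcal G=(\mathbb Z/n')\cap[-1,1]$.

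In period $m$, the active units have a common mean $\mu_m\in\mathcal G$, starting from $\mu_1=0$. The register has mean vector $\theta$ times the row assigned to $\mu_m$. All other units receive fair coins.

Let $\hat\mu_m$ be the grid point whose row has the largest inner product with the realized register, with ties broken in a fixed way. Set
$$\mu_{m+1}=-R(U_m-\hat\mu_m)$$
if this number lies in $[-\theta,\theta]$, and $\mu_{m+1}=0$ otherwise. Since $R$ is an integer, $\mu_{m+1}\in\mathcal G$. It depends only on the treatments in period $m$, so the rule has memory one.

Let $E$ be the event that $\hat\mu_m=\mu_m$ and $|U_m-\mu_m|\le\theta/R$ for all $m\le M$. Distinct rows differ in $h/2\ge n'$ places. Hoeffding's inequality gives
$$P(E^c)\le M\big(ne^{-\theta^2n'/2}+2e^{-\theta^2n'/(2R^2)}\big)\le3M(en/M)^{-\beta M}\le3MR^{-2\beta M}.$$

Put $x=\sum_{m=1}^MR^{1-m}U_m$, so that $1\le\|x\|\le2$. On $E$ we have $U_m=\mu_m-\mu_{m+1}/R$. The sum telescopes, and $|x|\le R^{-M}$. Hence
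$$\mathbb Ex^{2\beta}\le(1+3M4^\beta)R^{-2\beta M}.$$
Take $p$ to be the multilinear polynomial that equals $x^\beta$ on the cube. ∎

### B.4 Completing the proof

The quantity $G=M\log(1+\sqrt{n/M})$ has order $M\log(en/M)$ for $M\le n$, and order $\sqrt{nM}$ for $M\ge n$. Lemma A.2 thus gives $\log K_\ell\le CD$. Theorem 1(a) gives the same bound for $\log\sigma^2$.

For the lower bound, Lemma A.3 provides $\delta\in(0,1)$ such that $\log K_1(n,M)\ge cG$ whenever $M\le\delta n$. By monotonicity in $M$, $\log K_1(n,M)\ge cn-C$ whenever $M>\delta n$. This covers all $M\le n$, where $G\le n$.

For $M>n$, group the periods into rounds of length
$$k=\min\{\lceil\ell/2\rceil,\lfloor\sqrt{M/n}\rfloor\}.$$
Each round has $nk$ treatments, and at least $nk$ rounds fit in the window. A rule that assigns a round independently given the previous round has memory at most $2k-1\le\ell$. Therefore
$$\log K_\ell(n,M)\ge\log K_1(nk,nk)\ge c\min\{n\ell,\sqrt{nM}\}-C.$$

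Fair coins with $p=\sum_jw_j$ also give $K_\ell\ge N$. Combining these bounds yields $\log K_\ell\ge cD$ when $nM$ is large.

Finally, apply Theorem 1(b) with $b=\lceil M/2\rceil$. It gives $\sigma^2\ge cK_\ell(n,b)$, and the value of $D$ at horizon $b$ is at least $D/2-\log2$. ∎

## C Proof of Theorem 3

When $K_\ell$ is large, Theorem 1 with $b=M$ gives $|\log\sigma^2-\log K_\ell|\le\log M+C$. Part (a) then follows from Lemmas A.2(b) and A.3. Part (b) follows from the next two lemmas, on letting $I'\uparrow I$.

Throughout this appendix $\beta=1$. Note that $\psi$ is the cumulant generating function of a random sign with mean $-\theta$.

**Lemma A.4.** $\log K_\infty(n,M)\le2\sqrt{IN}+CN^{1/4}$.

**Proof.** Let $p=g_0+\sum_{j=1}^Ng_jw_j$ be nonconstant. After changing signs and rescaling, assume $g_j\ge0$ for $j\ge1$ and $\sum_{j\ge1}g_j=1$. Since $\|p\|\le(\mathbb Ep^2)^{1/2}+2$, it suffices to bound $\mathbb Ep^2$ from below.

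*Step 1: Comparison with independent signs.* Let $\xi_j$ be independent signs with mean $-\theta$. Condition on $W_1,\dots,W_{t-1}$, and let $s\in\{-1,1\}$ be the sign of $g_0+\sum_{j<t}g_jW_j$. The variables $sW_j$, $j\ge t$, can be coupled one at a time to dominate $\xi_j$. Thus, for every $t$ and $z>0$,
$$P(|p|\ge z)\ge\mathbb P\Big(\sum_{j\ge t}g_j\xi_j\ge z\Big).\tag{A.6}$$

*Step 2: Choice of scale.* For $\lambda\ge0$, put $m(\lambda)=\lambda\psi'(\lambda)$ and $k(\lambda)=m(\lambda)-\psi(\lambda)$. The latter is the relative entropy of a sign tilted by $\lambda$, so $0\le k\le\log(1/\eta)$. Inspection at zero and at infinity gives a constant $C_1$ with
$$m(\lambda)\ge\lambda-C_1,\qquad \lambda^2\psi''(\lambda)\le C_1k(\lambda).$$

Let $y=C_2N^{1/4}$, with $C_2$ chosen below, and let $h_0=2y+C_1N$. Define
$$\Psi(h)=\sum_{j\ge1}\max\{-\psi(hg_j),0\}.$$
Each nonzero coefficient contributes exactly $I$ to $\int_0^\infty\Psi(h)\,dh/h$, so this integral is at most $IN$. Averaging over $\log(h/h_0)\in[0,\sqrt{IN}]$ yields some $h\ge h_0$ with
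$$\Psi(h)+2\log(h/h_0)\le2\sqrt{IN}.\tag{A.7}$$

*Step 3: Change of measure.* Put $\lambda_j=hg_j$. Since $\sum_jm(\lambda_j)\ge h-C_1N\ge2y$, there is a largest $t$ with $\sum_{j\ge t}m(\lambda_j)\ge2y$.

Let $Z=\sum_{j\ge t}\lambda_j\xi_j$, and let $Q$ have density proportional to $e^Z$. Then $\mathbb E_QZ\ge2y$. By the maximality of $t$, the relative entropy of $Q$ satisfies
$$J=\sum_{j\ge t}k(\lambda_j)\le\log(1/\eta)+2y+\Psi(h).$$
Also $\operatorname{Var}_QZ\le C_1J$. By (A.7), this is at most $y^2/2$ for all $N$ once $C_2$ is large enough.

Chebyshev's inequality gives $|Z-\mathbb E_QZ|\le y$ with $Q$-probability at least $1/2$. On that event, $Z\ge y$ and $\log(dQ/d\mathbb P)\le J+y$. Hence $\mathbb P(Z\ge y)\ge\frac12e^{-J-y}$. By (A.6) and (A.7),
$$\mathbb Ep^2\ge\frac{y^2}{2h^2}e^{-J-y}\ge\frac{\eta y^2}{2h_0^2}\exp\big(-3y-2\sqrt{IN}\big).\qquad∎$$

**Lemma A.5.** *For $0<I'<I$, there is $C=C(\theta,I')$ such that*
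$$\log K_\infty(n,M)\ge2\sqrt{I'n(M-1)}-Cn-\log M.$$

**Proof.** Put $u_m=\sqrt{I'n(M-m)}$ and $g_m=e^{u_m}$. Define $x_0=0$ and $x_m=x_{m-1}+g_m\sum_iW_{mi}$. In period $m$, give every unit the mean $-\theta\operatorname{sign}(x_{m-1})$, with $\operatorname{sign}(0)=1$.

The variables $\operatorname{sign}(x_{m-1})W_{mi}$ are independent signs with mean $-\theta$. Let $S_m$ be their sum in period $m$. Then $|x_m|\le\max\{|x_{m-1}|+g_mS_m,\ ng_m\}$. Iterating gives
$$|x_M|\le\max_{t\le M}y_t,\qquad y_t=ng_t+\sum_{m>t}g_mS_m.$$
Applying $(z_+)^2\le e^z$ to $z=\lambda^*y_t/g_t$ gives
$$\mathbb E(y_t)_+^2\le(\lambda^*)^{-2}\exp\Big\{n\lambda^*+2u_t+n\sum_{m>t}\psi(\lambda^*e^{u_m-u_t})\Big\}.\tag{A.8}$$
Every term of the last sum is nonpositive.

For $t<M$, put $r=I'n/(2u_t)$. Choose $A$ with $-\int_0^A\psi(\lambda^*e^{-u})\,du>I'$. For $j\le A/r$, we have $j/(M-t)\le4Ar/I'$. Hence, as $r\to0$, such indices satisfy $t+j\le M$ and
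$$u_t-u_{t+j}=jr(1+O(r)),$$
uniformly in $n$.

By convergence of Riemann sums, there is $r_0>0$ such that the sum in (A.8) is at most $-I'/r$ whenever $r\le r_0$. After multiplication by $n$, it then cancels $2u_t$. If $r>r_0$ or $t=M$, we have $2u_t\le I'n/r_0$ instead.

In all cases (A.8) is at most $e^{Cn}$. Thus $\mathbb Ex_M^2\le Me^{Cn}$, whereas $\|x_M\|\ge e^{u_1}$. ∎

## D Proofs for permanent policies and regret

**Proof of Theorem 4.** For the upper bound, use the estimator of Section 3.2 for the treat-everyone policy, with $M=\lceil\frac{t_0}2\log T\rceil$. Its target is within $2e^{-M/t_0}\le2/\sqrt T$ of the permanent value. By Theorem 1(a),
$$T\mathcal R_T^{\rm perm}\le2MK_\infty(n,M)+8.$$

For the lower bound, fix $\delta\in(0,1)$. Use the construction of Appendix A with $b=M=\lfloor(1-\delta)\frac{t_0}2\log T\rfloor$. By Lemma A.2(a), $\varepsilon=T^{-1/2+o(1)}$, so $\varepsilon\le e^{-M/t_0}$ for large $T$.

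These outcomes depend only on the last $M$ periods and vary by at most $2\varepsilon$. They therefore satisfy the fading condition, and their permanent value equals their $M$-period value. Inequality (A.2) gives $T\mathcal R_T^{\rm perm}\ge cK_\infty(n,M)/M$.

Theorem 2 now gives the first assertion. Lemmas A.4 and A.5 give the second, on letting $\delta\downarrow0$ and $I'\uparrow I$. ∎

**Proof of Theorem 5.** By (A.1), $\mathbb E[e^{\lambda Z_t}\mid H_{t-M}]\le e^{\lambda^2K}$ for $|\lambda|\le1/(2K)$. Hölder's inequality over the $M$ residue classes gives
$$\mathbb E\exp\Big(\lambda\sum_tZ_t\Big)\le e^{\lambda^2MKT}\qquad\text{for }|\lambda|\le\frac1{2MK}.$$

Put $q=MK\log(2|\Pi|)/T$. If $q\le1/4$, the choice $\lambda=\sqrt q/(MK)$ is allowed. The exponential maximal inequality then gives
$$\mathbb E\max_{\boldsymbol\pi\in\Pi}|\hat V^{\boldsymbol\pi}-V^{\boldsymbol\pi}|\le\frac{\log(2|\Pi|)}{\lambda T}+\lambda MK=2\sqrt q.$$
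The regret is at most twice this maximum. If $q>1/4$, the claimed bound holds because regret never exceeds $2$.

For the lower bound, use the construction of Appendix A with $b=M$. Some plan $a'$ satisfies $|p(a')|\le K^{-1/2}\le1/2$. The values of the constant plans $\mathbf 1$ and $a'$ differ by at least $\varepsilon L/(2T)$, and the unknown sign determines which is better.

Since the total variation distance is at most $1/2$, any learner chooses the worse plan with average probability at least $1/4$. Its worst-case expected regret is thus at least $\varepsilon L/(8T)$, which is at least $c\sqrt{K/(MT)}$ for large $T$. ∎
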